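\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,square]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Neff}{N_{\mathrm{eff}}}
\newcommand{\TN}{\mathtt{TN}}
\newcommand{\TT}{\mathtt{TT}}
\newcommand{\GP}{\mathtt{GP}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Tensor Network-Constrained Kernel Machines Predict Like\\ Gaussian Processes at Square-Root Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

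\begin{document}
\maketitle

\begin{abstract}
Kernel machines whose weights form a Tensor Train (TT) with i.i.d.\ Gaussian cores converge to a Gaussian Process (GP) as the rank $R$ grows. In this paper we determine the rank at which the two models make the same predictions, on average, from $N$ observations in $D$ dimensions. We prove that for $R\ge CD\sqrt N$ the relative entropy of the TT model with respect to the GP is $\mathcal O(D/R+ND^2/R^2)$ per observation. This holds for all basis functions, inputs and noise levels, including zero noise, and $N$ can be replaced by the effective dimension. A matching lower bound shows that $R\asymp D\sqrt N$ is the worst-case threshold. GP behavior at prediction thus begins when the number of parameters is linear in $N$, far below the rank at which the priors become close in total variation. The upper bound extends to every Tensor Network (TN) with Gaussian cores.
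\end{abstract}

\section{Introduction}
\emph{Tensor Networks} (TNs) store a tensor with exponentially many entries as a contraction of small cores. When that tensor holds the weights of a kernel machine, the model can use $M^D$ product basis functions at a cost linear in the input dimension $D$ \citep{stoudenmire,novikov}. The most studied example is the \emph{Tensor Train} \citep[TT,][]{oseledets}, whose size is set by its rank $R$. Approximate Bayesian inference for TN-constrained models is under active development \citep{saiapin,kilic}.

\emph{Gaussian Processes} \citep[GPs,][]{rasmussen} are the unconstrained counterpart of these models. Wesel and Batselier \citep{wesel} proved that, under i.i.d.\ priors on the cores, TT and \emph{Canonical Polyadic Decomposition} (CPD)-constrained kernel machines converge to a GP as $R\to\infty$. They also observed numerically that the posterior predictions approach those of the GP. Their limit keeps the inputs fixed, so it does not say at which rank this happens for a dataset of size $N$.

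One way to answer this is to show that the two priors are close in total variation. That requires a rank at least linear in $N$ in the worst case. The TT then has at least as many parameters as the kernel matrix has entries, which defeats its purpose. At lower ranks the priors can be almost mutually singular.

In this paper we prove that the predictions agree much earlier, namely as soon as
\[
R\gg D\sqrt{N},
\]
and that this condition is necessary in the worst case. The corresponding number of parameters is of order $MD^3N$. Our main result is an entropic central limit theorem for up to order $(R/D)^2$ arbitrary linear functionals of a Gaussian TT. It makes no assumption on the inputs or on the conditioning of the kernel matrix. We deduce bounds on posterior means and learning curves in which $N$ is replaced by the effective dimension.

Section~\ref{sec:background} introduces the models and the quantity by which we compare them. Section~\ref{sec:main} states the main results, and section~\ref{sec:examples} gives two examples that mark their limits. Related work and a conclusion follow in sections~\ref{sec:related} and~\ref{sec:conclusion}. Notation and proofs are in appendices~\ref{app:notation} and~\ref{app:proofs}.

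\section{Background}\label{sec:background}
We observe $y_n=f(x_n)+\sigma z_n$ at fixed inputs $x_1,\dots,x_N\in\R^D$, where $\sigma\ge0$ and the $z_n$ are i.i.d.\ standard normal. The models below differ only in their prior on $f$.

\subsection{Product Kernels}
Let $\varphi^{(d)}:\R\to\R^{M_d}$ be basis functions with prior covariances $\Lambda^{(d)}$, and let $M=\max_dM_d$. We absorb the covariances by setting $\psi^{(d)}=(\Lambda^{(d)})^{1/2}\varphi^{(d)}$, and write $\psi(x)$ for the Kronecker product of the $\psi^{(d)}$ evaluated at the coordinates of $x$. A kernel machine is a function
\[
f(x)=\langle\psi(x),w\rangle .
\]
A standard Gaussian $w$ gives the GP with product kernel $k(x,x')=\langle\psi(x),\psi(x')\rangle$.

\begin{definition}[Effective dimension]
Let $\lambda_1\ge\lambda_2\ge\dots$ be the nonzero eigenvalues of the kernel matrix $K=(k(x_n,x_m))_{n,m\le N}$. The effective dimension is
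\[
\Neff=\sum_j\frac{\lambda_j}{\lambda_j+\sigma^2}\le N .
\]
\end{definition}

\subsection{Tensor Network-Constrained Kernel Machines}
\begin{definition}[Gaussian TN]\label{def:tn}
Consider cores numbered $1,\dots,L$ with independent standard normal entries, and bonds that each join two cores. Let $R_d$ be the product of the dimensions of the bonds joining core $d+1$ to cores $1,\dots,d$. The Gaussian TN $w$ is the contraction of all cores, divided by $\sqrt{R_1\cdots R_{L-1}}$. We set
\[
\eps=\sum_{d=1}^{L-1}\frac1{R_d}.
\]
\end{definition}

This covers trees, rings and lattices, with any numbering of the cores. It does not cover the CPD, in which one index is shared by all cores. Since $\E[ww\T]=I$, the constrained machine has the same covariance function as the GP.

\begin{definition}[TT-constrained kernel machine]
With cores $\mathcal W^{(d)}\in\R^{R_{d-1}\times M_d\times R_d}$ and $R_0=R_D=1$, the TT weights are
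\[
w_{m_1,\dots,m_D}=\frac{\mathcal W^{(1)}_{:,m_1,:}\,\mathcal W^{(2)}_{:,m_2,:}\cdots\mathcal W^{(D)}_{:,m_D,:}}{\sqrt{R_1\cdots R_{D-1}}}.
\]
\end{definition}

This is the TT prior of \citep{wesel} with normally distributed cores. If all ranks equal $R$, then $\eps=(D-1)/R$ and there are $P\le MDR^2$ parameters.

\subsection{Comparing Predictions}
Let $p_\TN$ and $p_\GP$ be the laws of $y=(y_1,\dots,y_N)$ under the two priors. By the chain rule for the relative entropy,
\begin{equation}\label{eq:chain}
\KL(p_\TN\|p_\GP)=\sum_{n=1}^N\E\,\KL\big(p_\TN(y_n\mid y_{<n})\,\|\,p_\GP(y_n\mid y_{<n})\big).
\end{equation}
Hence $\KL(p_\TN\|p_\GP)/N$ is the average discrepancy between the two posterior predictive distributions when the labels come from the TN model. Exchanging the arguments gives the same quantity for labels from the GP. Agreement at prediction therefore needs a relative entropy of $o(N)$, which is compatible with total variation distance close to one.

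\section{TN-Constrained Kernel Machines as GPs at Finite Rank}\label{sec:main}
Throughout, $c$ and $C$ denote positive universal constants. We begin with a statement about the weights alone.

\begin{theorem}[Entropic central limit theorem for Gaussian TNs]\label{thm:clt}
Let $w$ be a Gaussian TN and let $a_1,\dots,a_n$ be orthonormal. If $n\eps^2\le c$, then
\[
\KL\big((\langle a_i,w\rangle)_{i\le n}\,\|\,\mathcal N(0,I_n)\big)\le C\,(n\eps+n^2\eps^2).
\]
\end{theorem}
\begin{proof}See appendices~\ref{app:smallball}--\ref{app:clt}.\end{proof}

For a TT the theorem allows $n$ of order $(R/D)^2$. It cannot extend to $n=(R+1)^2$, since every $(R+1)\times(R+1)$ minor of an unfolding vanishes.

The usual approach conditions on all cores but one, which makes the model Gaussian. It fails here because the conditional covariance can be singular once $n>R$. We instead build each core from infinitely many random isometries, each of which enlarges an index range from $q-1$ to $q$. Such a step changes the conditional covariance of the $n$ functionals by a matrix of trace about $n/q$. Its cost in entropy is controlled by a small-ball estimate in that much lower dimension. The cost is $\mathcal O((n+\eps n^2)/q^2)$, which we sum over $q>R_d$ and over $d$.

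In terms of data, the result reads as follows.

\begin{theorem}[GP approximation at square-root rank]\label{thm:main}
Consider a Gaussian TN with arbitrary basis functions and inputs.
\begin{enumerate}
\item If $\sigma\ge0$ and $(1+\Neff)\eps^2\le c$, then
\begin{equation}\label{eq:main}
\KL(p_\TN\|p_\GP)\le C\beta\Neff,\qquad\text{where }\beta=\eps+\Neff\,\eps^2 .
\end{equation}
\item If $\sigma>0$, then for all ranks
\begin{equation}\label{eq:reverse}
\max\{\KL(p_\TN\|p_\GP),\KL(p_\GP\|p_\TN)\}\le\frac C{\sigma^2}\sum_j\lambda_j\min\{1,\eps+j\eps^2\}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}See appendix~\ref{app:main}.\end{proof}

By data processing, the case $\sigma=0$ of \eqref{eq:main} covers every likelihood, including those used in classification. If $N\eps^2\le c$, the average discrepancy in \eqref{eq:chain} is at most $C(\eps+N\eps^2)$.

\subsection{Optimality of the Rate}
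\begin{theorem}[Lower bound for TT]\label{thm:lower}
For all $D\ge2$, all TT ranks and all $N\ge8$, there are basis functions and inputs with $K=I_N$ such that, for $\sigma\le1$,
\[
\int\sqrt{dp_\TT\,dp_\GP}\le\exp\big(-cN\min\{1,N\eps^2\}\big).
\]
In particular, both relative entropies are at least $cN\min\{1,N\eps^2\}$.
\end{theorem}
\begin{proof}See appendix~\ref{app:lower}.\end{proof}

Theorem~\ref{thm:clt} is therefore optimal for TTs throughout the range $1/\eps\le n\le c/\eps^2$. Combining theorem~\ref{thm:lower} with \eqref{eq:reverse} gives the threshold.

\begin{corollary}[Threshold for GP behavior]\label{cor:threshold}
Let all TT ranks equal $R$, and let $\sigma=1$, $D\ge2$ and $N\ge8$. Take the supremum of $\KL(p_\TT\|p_\GP)/N$ over all basis functions and inputs with $k(x_n,x_n)\le1$. It tends to zero if and only if $R/(D\sqrt N)\to\infty$. For $N\ge R/D$ it is, up to universal constant factors,
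\[
\min\{1,\,ND^2/R^2\}.
\]
The same holds for $\KL(p_\GP\|p_\TT)/N$.
\end{corollary}

In the range $D\sqrt N\ll R\ll DN$, the laws in theorem~\ref{thm:lower} are almost mutually singular, and yet the predictions agree.

Theorem~\ref{thm:lower} also bears on the rate $R^{-(D-1)/2}$, which \citep{wesel} derives by counting the $R^{D-1}$ summands of a TT. Those summands are dependent. Already for $N=8$ the Hellinger distance can be of order $\min\{1,D/R\}$, so in this metric the exponent of $R$ does not improve with $D$.

\subsection{Consequences for Prediction}
In this subsection the function and the labels are drawn from the TN model, with $\sigma>0$ and $(1+\Neff)\eps^2\le c$. The TN posterior is then the optimal predictor, and we bound its advantage over the GP.

\begin{corollary}[Posterior mean]\label{cor:mean}
Let $m_\TN(y)$ and $m_\GP(y)$ be the two posterior means at any finite set of test inputs, and let $V$ be the GP posterior covariance there. Then
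\[
\E\,|m_\TN(y)-m_\GP(y)|^2\le C\beta\,\big(\tr V+\Neff\|V\|\big).
\]
\end{corollary}
\begin{proof}See appendix~\ref{app:cor}.\end{proof}

The squared test error of the GP is $\tr V$, and the left-hand side is exactly the amount by which the TN improves on it. At the training inputs $\|V\|\le\sigma^2$ and $\tr V=\sigma^2\Neff$, so there the relative improvement is $\mathcal O(\beta)$.

\begin{corollary}[Learning curve]\label{cor:curve}
Define the regret of a sequential forecaster as its expected cumulative log-loss minus that of a forecaster who knows $f$. The GP has regret $\Gamma=\frac12\log\det(I+K/\sigma^2)$. Every forecaster, including the TN posterior, has regret at least $(1-C\beta)\Gamma$.
\end{corollary}
\begin{proof}See appendix~\ref{app:cor}.\end{proof}

Thus no algorithm can substantially exploit the low rank of a random TT until $\Neff$ is of order $(R/D)^2$.

\section{Examples}\label{sec:examples}
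\subsection{Comparison with CPD}
The CPD prior of \citep{wesel} is $w=R^{-1/2}\sum_{r=1}^R\otimes_{d=1}^Dg_r^{(d)}$, where we take the $g^{(d)}_r$ to be independent standard Gaussian vectors. It needs an exponential rank to behave like the GP.

\begin{proposition}[Lower bound for CPD]\label{prop:cpd}
If $R\le(\pi/2)^D/100$ and $\sigma=1$, there are basis functions and inputs with $K=I_N$ for which both relative entropies between the CPD model and the GP are at least $N/100$.
\end{proposition}
\begin{proof}See appendix~\ref{app:examples}.\end{proof}

This confirms, at the level of predictions, the conclusion of \citep{wesel} that in high dimension a TT is closer to the GP than a CPD of the same size.

\subsection{Feature Learning above the Threshold}
Our results average over the labels. They cannot hold for all labels, because the same TT can still learn structured targets that the GP cannot.

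\begin{proposition}[Learning product functions]\label{prop:product}
Let all TT ranks equal $R$ and let $0<\sigma\le1$. Suppose that $y_n=f^*(x_n)+\sigma z_n$ with $f^*=\prod_d\langle\psi^{(d)},v_d\rangle$ and $|v_d|^2\le M$. Suppose also that $|\psi^{(d)}|\le1$ and $|\langle\psi^{(d)},v_d\rangle|\le1$ at the inputs. Then the regret of the TT posterior is at most
\[
1+\tfrac12MDR\,\big(1+\log(ND/\sigma^2)\big).
\]
\end{proposition}
\begin{proof}See appendix~\ref{app:examples}.\end{proof}

Take distinct inputs in $\{-1,1\}^D$, $\psi^{(d)}(x)=(1,x)/\sqrt2$ and $\sigma=1$. Let $N=D^5$, $R=\lceil D^{15/4}\rceil$ and $D\to\infty$. Then $N\eps^2\to0$, so the TT matches the GP on labels from either prior. If $f^*$ is the product of the coordinates, the regret of the TT is $o(N)$. That of the GP is $\frac N2\log2$, since $K=I_N$.

\section{Related Work}\label{sec:related}
GP limits of TNs were obtained by Guo and Draper \citep{guo} and by Wesel and Batselier \citep{wesel}. The ratio $D/R$ is known to govern the fourth moments of a Gaussian TT and its quality as a sketch \citep{rakhshan,cazeaux,camano}. Wang, Liu and Yu \citep{wang} bound the moments of observables of Haar-random matrix product states.

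The closest result that we know is due to Li and Woodruff \citep{li}. They show that a product of Gaussian matrices with $N$ entries and inner dimensions $R_d$ is within total variation distance $C\sum_d\sqrt{N/R_d}$ of a Gaussian matrix. This is a TT evaluated on a full two-dimensional grid, and the bound is informative for $R\gg D^2N$. Their proof, like ours, treats one factor at a time and uses random isometries. For Wishart matrices, Bubeck and Ganguly \citep{bubeck} prove an entropic central limit theorem. Brennan, Bresler and Huang \citep{brennan} treat subsets of entries in total variation, using two copies of the latent variables, a device that we also use.

For neural networks, quantitative GP limits are available on a fixed set of inputs \citep{trevisan,celli,agazzi}. Equivalence with simpler models at growing sample size has been studied for Gaussian inputs \citep{cui,camilli}. Exact asymptotics with quadratically many samples are known for a single matrix under random measurements \citep{xu}. Theorem~\ref{thm:clt} reaches the quadratic scale for arbitrary measurements and any number of cores. It plays a role similar to that of the bounds of Burt, Rasmussen and van der Wilk \citep{burt} on the number of inducing points.

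The passage from $N$ to $\Neff$ uses the comparison of noise with erasures due to Samorodnitsky \citep{samorodnitsky} and Polyanskiy and Wu \citep{polyanskiy}. Proposition~\ref{prop:product} uses the standard variational bound on Bayesian regret, as in \citep{seeger}.

\section{Conclusion}\label{sec:conclusion}
We showed that a TT-constrained kernel machine predicts like its GP once $R\gg D\sqrt N$, and that this threshold is sharp in the worst case. For labels from the TT model, the effective dimension replaces $N$ and no noise is needed.

For labels from the GP our bound requires $\sigma>0$, and we do not know whether \eqref{eq:main} holds with the arguments exchanged. We do not claim that the rate is optimal for $N<R/D$ or for TNs with loops. The proofs use Gaussian cores, and the constants are not optimized.

\appendix
\section{Notation}\label{app:notation}
Arrays are identified with vectors, $\langle\cdot,\cdot\rangle$ is the Euclidean inner product and $|\cdot|$ its norm. For matrices, $\|\cdot\|$ is the operator norm, $\preceq$ is the semidefinite order and $\Sigma_J$ is the principal submatrix indexed by $J$. We write $\lambda_i(\cdot)$ for the $i$-th largest eigenvalue, which is zero if $i$ exceeds the dimension. The standard Gaussian law in any dimension is $\gamma$, and random vectors inside $\KL$ stand for their laws. A \emph{Haar} matrix is uniformly distributed among the matrices of its size with orthonormal rows. Constants with a subscript are fixed, while $c$ and $C$ may change between occurrences.

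\section{Proofs}\label{app:proofs}
\subsection{A Small-Ball Bound}\label{app:smallball}
\begin{definition}[Chain]
A \emph{link of rank $R$} rearranges an array into a matrix $X$ with $R$ columns and returns $X\Omega$, where $\Omega\in\R^{R\times q}$ is independent of everything before it. Either $\Omega=G/\sqrt R$ with $G$ standard Gaussian, or $q\ge R$ and $\Omega=\sqrt{q/R}\,O$ with $O$ Haar. An \emph{$\eps$-chain} is obtained from a standard Gaussian array by links whose reciprocal ranks sum to at most $\eps$.
\end{definition}

Contracting the cores in order shows that a Gaussian TN is an $\eps$-chain. Given its links, a chain is a centered Gaussian vector. We denote its conditional covariance by $\Sigma$.

\begin{lemma}[Moments of the conditional covariance]\label{lem:moments}
For an $\eps$-chain and any fixed orthonormal basis, $\E\Sigma=I$ and $\Var(\Sigma_{il})\le e^{2\eps}-1$. Moreover,
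\[
\E\det(\Sigma_J)^{-1/2}\le e^{3\eps|J|^2}\qquad\text{whenever }|J|\le1/(6\eps).
\]
\end{lemma}
\begin{proof}
We have $\langle A,X\Omega\rangle=\langle A\Omega\T,X\rangle$. So $\Sigma_J$ is the Gram matrix of the images of $j=|J|$ orthonormal arrays under the maps $A\mapsto A\Omega\T$, applied from the last link to the first. The factor by which a map changes the Gram determinant depends only on the span of the arrays. By successive conditioning, it suffices to treat one link and orthonormal $A_1,\dots,A_j$. For the Gram matrix $H$ of the $A_i\Omega\T$ we have $\E H=I$, since $\E\Omega\T\Omega=I$. We show that
\begin{equation}\label{eq:onelink}
\E\det(H)^{-1/2}\le e^{3j^2/R}\quad(j\le R/6),\qquad \E H^2\le1+2/R\quad(j=1).
\end{equation}
The second bound gives $\Var(a\T\Sigma a)\le e^{2\eps}-1$ for unit $a$. Off-diagonal entries follow by polarization with $a=(e_i\pm e_l)/\sqrt2$.

Consider a Gaussian link. For $j=1$, $H$ is a convex combination of variables with law $\chi^2_R/R$, which gives the second bound. For general $j$, let the $i$-th column of $F_b$ be row $b$ of $A_i$. Factor each nonzero $F_b$ as $U_bC_b$, where $U_b$ has $r_b\le j$ orthonormal columns. Then
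\[
H=\sum_bC_b\T Q_bC_b,\qquad\sum_bC_b\T C_b=I_j,\qquad Q_b=U_b\T G\T GU_b/R .
\]
Operator convexity of the inverse gives $H^{-1}\preceq\sum_bC_b\T Q_b^{-1}C_b$. Hence $\tr(H^{-1})/j$ is at most a deterministic convex combination of variables $x\T Q_b^{-1}x$ with $|x|=1$. Each has law $R/\chi^2_{R-r_b+1}$ \citep[chapter 3]{muirhead}. We use the arithmetic--geometric mean inequality, Jensen's inequality and $\E(\chi^2_\nu)^{-j}=\prod_{i=1}^j(\nu-2i)^{-1}$ to get
\[
\E\det(H)^{-1/2}\le\Big(\E\big(\tr(H^{-1})/j\big)^j\Big)^{1/2}\le(1-3j/R)^{-j/2}\le e^{3j^2/R}.
\]

For a Haar link, write $G=(GG\T)^{1/2}O$, where $O$ is Haar and independent of $GG\T$. Then $\E[G\T G/R\mid O]=(q/R)O\T O$. Both quantities in \eqref{eq:onelink} are expectations of convex functions of $\Omega\T\Omega$, so the bounds carry over.
\end{proof}

From now on $\eps\le1/100$ and $j_0=\lfloor1/(100\eps)\rfloor$, so that $j_0\ge1/(200\eps)$. For $0\preceq T\preceq I$ let
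\[
\ell(T)=1+\log\frac1{1-\lambda_{j_0+1}(T)} .
\]

\begin{lemma}[Small-ball bound]\label{lem:smallball}
There is a universal $C_1$ such that for every $\eps$-chain $X$ and every $B\succeq0$, with $T=B(I+B)^{-1}$,
\[
\E e^{-\langle X,BX\rangle/2}\le\det(I+B)^{-1/2}\exp\big(C_1\eps(\tr T)^2\ell(T)\big).
\]
\end{lemma}
\begin{proof}
Work in an eigenbasis of $T$, with eigenvalues $t_1\ge t_2\ge\dots$ and $t=\tr T$. Let the random set $J$ contain each $i$ independently with probability $t_i$. Integrating the conditional Gaussian and expanding in principal minors gives
\[
\Phi:=\det(I+B)^{1/2}\,\E e^{-\langle X,BX\rangle/2}=\E Y^{-1/2},\qquad
Y=\det(I-T+T^{1/2}\Sigma T^{1/2})=\E_J\det\Sigma_J .
\]
Let $\mathcal G$ be an event for $J$ on which $|J|\le j_0$. Then $Y\ge\Prob(\mathcal G)\E_J[\det\Sigma_J\mid\mathcal G]$, so Jensen's inequality and lemma~\ref{lem:moments} give
\begin{equation}\label{eq:event}
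\Phi\le\Prob(\mathcal G)^{-1/2}\,\E\big[e^{3\eps|J|^2}\mid\mathcal G\big].
\end{equation}

\emph{Case $t>j_0/2$.} Take $\mathcal G=\{J\subseteq\{1,\dots,j_0\}\}$. Since $-\log(1-x)\le x(1-\log(1-x))$, we have $-\log\Prob(\mathcal G)\le t\ell(T)$. Thus $\log\Phi\le t\ell(T)/2+3\eps j_0^2$. The claim follows from $t\le400\eps t^2$ and $j_0\le2t$.

\emph{Case $1/2<t\le j_0/2$.} Take $\mathcal G=\{|J|\le j_0\}$. As $\E|J|^2\le3t^2$, we have $\Prob(\mathcal G^c)\le3t^2/j_0^2\le3/4$, and so $-\log\Prob(\mathcal G)\le C\eps t^2$. For $8t<j\le j_0$,
\[
e^{3\eps j^2}-1\le3\eps j^2e^{j/4}\le C\eps e^{j/2}\le C\eps e^{j-4t}.
\]
Since $\E e^{|J|}\le e^{2t}$, this yields $\E[e^{3\eps|J|^2}1_{\mathcal G}]\le e^{192\eps t^2}+C\eps\le e^{C\eps t^2}$. Now apply \eqref{eq:event}.

\emph{Case $t\le1/2$.} Put $E=T^{1/2}(\Sigma-I)T^{1/2}\succeq-I/2$ and $a=-\tr E/2\le1/4$. We have $Y\ge\prod_i(1-t_i)\ge1/2$ and $\log Y\ge\tr E-\tr E^2$. The function $\min\{2,e^x\}$ is $2$-Lipschitz, so
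\[
Y^{-1/2}\le e^a+\tr E^2\le1+a+a^2+\tr E^2 .
\]
By lemma~\ref{lem:moments}, $\E a=0$, and both $\E a^2$ and $\E\tr E^2$ are at most $t^2(e^{2\eps}-1)$.
\end{proof}

\subsection{The Cost of Adding One Column}\label{app:step}
For a random array $X$, let
\[
\Delta_n(X)=\sup_{\mathcal A}\KL(\mathcal AX\,\|\,\mathcal AG),
\]
where $G$ is a standard Gaussian array of the same size and $\mathcal A$ ranges over linear maps of rank at most $n$. It suffices to consider maps with orthonormal rows.

We use three facts about a uniform unit vector $x\in\R^p$, $p\ge3$. First, the density of a coordinate is at most $\sqrt p\,(1-r^2)^{(p-3)/2}$. Second and third, for $Q,Q'\succeq0$,
\begin{align}
\E\big[(x\T Qx)(x\T Q'x)\big]&\le3\tr Q\tr Q'/p^2,\label{eq:fourth}\\
\E e^{x\T Qx}&\le e^{2\tr Q/p}\qquad\text{if }\|Q\|\le p/4.\label{eq:mgf}
\end{align}
The left side of \eqref{eq:fourth} equals $(\tr Q\tr Q'+2\tr QQ')/(p(p+2))$. For \eqref{eq:mgf}, Jensen's inequality in the radius of a Gaussian vector bounds the left side by $\det(I-2Q/p)^{-1/2}$.

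\begin{lemma}[Adding one column]\label{lem:step}
There is a universal $c_0>0$ with the following property. Suppose that $n\ge1$, $n\eps^2\le c_0$ and $q\ge1/\eps$. Let $Z\in\R^{m\times(q-1)}$ be an $\eps$-chain and let $O\in\R^{(q-1)\times q}$ be an independent Haar matrix. Then
\[
\Delta_n\Big(\sqrt{\tfrac q{q-1}}\,ZO\Big)\le\Delta_n(Z)+C\,\frac{n+\eps n^2}{q^2}.
\]
\end{lemma}
\begin{proof}
Fix orthonormal $A_1,\dots,A_n\in\R^{m\times q}$. Smaller families are covered because the bound increases with $n$. For $x\in\R^q$ define
\[
N_x=[A_1x,\dots,A_nx],\qquad T_x=N_x\T N_x,\qquad t(x)=\tr T_x=x\T Sx,\qquad S=\sum_iA_i\T A_i .
\]
Orthonormality gives $\|N_x\|\le|x|$, $\sum_{l}T_{e_l}=I_n$ and $\tr S=n$.

Write $O\T O=I-uu\T$, where the unit vector $u$ has a random sign and is uniform on the sphere. Let $H_i=\langle A_i,ZO\rangle$. Given $O$, the vector $H$ is a linear function of $Z$ with covariance $I-T_u$. Its unconditional covariance is $(1-1/q)I$. The Gaussian with matching covariance is the closest one in relative entropy, so
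\[
\KL\big(\sqrt{q/(q-1)}\,H\,\|\,\gamma\big)\le\KL(H\|\gamma).
\]
It remains to bound the right side.

\medskip\emph{Step 1: reduction to two unit vectors.} Let $\omega$ be a function of $u$, to be chosen later. Given $\omega$, draw $u'$ independently from the conditional law of $u$, and write $\E'$ for the expectation over $u'$. We claim that
\begin{equation}\label{eq:reduction}
\KL(H\|\gamma)\le\Delta_n(Z)+\E\log\E'\Big[\det(I-T_uT_{u'})^{-1/2}\exp\big(C_1\eps\,t(u')^2\ell(T_{u'})\big)\Big].
\end{equation}

For $0<s<1$ let $H_s=\sqrt s\,H+\sqrt{1-s}\,g$, with $g$ an independent standard Gaussian vector. Define $\tilde H_s$ in the same way with $Z$ replaced by a standard Gaussian matrix. Given $u$, the vector $\tilde H_s$ has law $\mathcal N(0,I-sT_u)$. Its density relative to $\gamma$ given $\omega$ is therefore
\[
L_\omega(y)=\E'\big[\det(I+B')^{1/2}e^{-y\T B'y/2}\big],\qquad B'=(I-sT_{u'})^{-1}-I .
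\]
By convexity,
\[
\KL(H_s\|\gamma)\le\E\KL\big((H_s\mid\omega)\,\|\,\gamma\big)=\E\KL\big((H_s\mid\omega)\,\|\,(\tilde H_s\mid\omega)\big)+\E\log L_\omega(H_s).
\]
The first term can only increase if we condition on $(O,u)$ instead of $\omega$. By data processing it is then at most $\Delta_n(Z)$.

In the second term, Jensen's inequality moves the expectation over $(Z,g)$ inside the logarithm. For Gaussian $Z$ we would have
\[
\det(I+B')^{1/2}\,\E_{Z,g}\,e^{-H_s\T B'H_s/2}=\det(I-s^2T_uT_{u'})^{-1/2}\le\det(I-T_uT_{u'})^{-1/2}.
\]
In general, write $H=\mathcal JZ$, where $\|\mathcal J\|\le1$. Integrating out $g$ leaves a constant times $e^{-\langle Z,BZ\rangle/2}$, with
\[
B=s\,\mathcal J\T B'\big(I+(1-s)B'\big)^{-1}\mathcal J .
\]
We have $\lambda_i(B)\le\lambda_i(B')$, and hence $\lambda_i(B(I+B)^{-1})\le\lambda_i(T_{u'})$ for every $i$. By lemma~\ref{lem:smallball}, the Gaussian value is exceeded by at most the exponential factor in \eqref{eq:reduction}. Letting $s\uparrow1$ and using lower semicontinuity of $\KL$ proves \eqref{eq:reduction}.

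We also record two bounds on the eigenvalues $\mu_1\ge\mu_2\ge\dots\ge0$ of $T_uT_{u'}$. With $r=\langle u,u'\rangle$,
\begin{equation}\label{eq:mu}
\mu_i\le\lambda_i(T_{u'}),\qquad\mu_1\le\frac{(1+|r|)^2}4\le1-\frac{1-|r|}2 .
\end{equation}
The first holds because $T_u\preceq I$. For the second, $uu\T+u'{u'}\T\preceq(1+|r|)I$ implies $T_u+T_{u'}\preceq(1+|r|)I$. Therefore $T_u^{1/2}T_{u'}T_u^{1/2}\preceq(1+|r|)T_u-T_u^2\preceq\frac14(1+|r|)^2I$.

\medskip\emph{Step 2: choice of $\omega$.} Let $\tau=c_1/\eps$ with $c_1=\min\{1/3200,1/(32C_1)\}$. Then $\tau\le j_0/16\le q/1600$. Let $\mathcal H$ be the span of the eigenvectors of $S$ with eigenvalue above $\tau$. Its dimension satisfies
\[
h\le n\eps/c_1\le(c_0/c_1)\,q\le q/100,
\]
where we choose $c_0=c_1/100$. This choice also ensures $\eps\le1/100$ and $n\le q^2$.

Let $v$ be the projection of $u$ on $\mathcal H$. Call $u$ \emph{typical} if $|v|\le1/4$ and \emph{exceptional} otherwise. By \eqref{eq:mgf}, $\E e^{q|v|^2/4}\le e^{h/2}$, so $u$ is exceptional with probability at most $e^{-q/100}$. We let $\omega$ record which case occurs, together with $v$ in the typical case and $\lceil\ell(T_u)\rceil$ in the exceptional case.

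\medskip\emph{Step 3: the typical case.} Here $u'=v+\sqrt{1-|v|^2}\,x$, where $x$ is uniform on the unit sphere of $\mathcal H^\perp$, a space of dimension $p=q-h\ge0.99q$. Since $t(x)\le\tau$,
\[
\lambda_{j_0+1}(T_{u'})^{1/2}\le\|N_v\|+\sqrt{\tau/j_0}\le1/2 .
\]
In particular $\ell(T_{u'})\le2$. We have $-\log(1-\mu)\le2\mu$ on $[0,9/16]$, so \eqref{eq:mu} gives
\[
\det(I-T_uT_{u'})^{-1/2}\le e^{\kappa}(1+\zeta),\qquad\kappa=\tr(T_uT_{u'}),\qquad\zeta=1_{\{|r|>1/2\}}\Big(\frac2{1-|r|}\Big)^{j_0/2}.
\]
Put $a=16C_1\eps$. By H\"older's inequality and $t(u')\le t(v)+t(x)$, the logarithm in \eqref{eq:reduction} is at most
\begin{equation}\label{eq:four}
\tfrac14\log\E'e^{4\kappa}+\tfrac a4\,t(v)^2+\tfrac14\log\E'e^{at(x)^2}+(\E'\zeta^2)^{1/2}.
\end{equation}

For the first term, $T_{u'}\preceq2|v|^2I+2T_x$. Thus $\kappa\le2|v|^2t(u)+2x\T Qx$, where $Q\succeq0$ is the matrix of the quadratic form $x\mapsto\tr(T_uT_x)$. It satisfies $\tr Q=t(u)$ and $Q\preceq S$, so its compression to $\mathcal H^\perp$ has norm at most $\tau$. By \eqref{eq:mgf}, the first term is at most $2|v|^2t(u)+4t(u)/p$. By \eqref{eq:fourth}, the first two terms of \eqref{eq:four} contribute at most
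\[
\frac{6hn}{q^2}+\frac{4n}{pq}+\frac{3an^2}{4q^2}\le C\,\frac{n+\eps n^2}{q^2}
\]
to the expectation over $u$.

For the third term, let $\theta=p/(4\min\{\tau,n\})\ge2$ and $Y=\max\{0,t(x)-2n/p\}$. Then \eqref{eq:mgf} gives $\Prob(Y>y)\le e^{-\theta y}$. Also $Y\le\tau$ and $2a\tau\le1$. Hence
\[
\E'e^{2aY^2}\le1+2a\,\E'[Y^2e^Y]\le1+32a/\theta^2\le1+Can^2/q^2 .
\]
Since $t(x)^2\le8n^2/p^2+2Y^2$, the third term is at most $C\eps n^2/q^2$.

For the last term, $r=|v|^2+(1-|v|^2)r_0$, where $r_0$ is distributed as a coordinate of $x$. If $|r|>1/2$, then $|r_0|>7/16$. Moreover $2/(1-|r|)\le5/(1-r_0^2)$. As $j_0\le q/100$, the density bound gives
\[
\E'\zeta^2\le2\sqrt q\;5^{j_0}\,(207/256)^{(p-3)/2-j_0}\le Ce^{-q/20}.
\]
The typical case thus contributes at most $C(n+\eps n^2)/q^2$ to \eqref{eq:reduction}.

\medskip\emph{Step 4: the exceptional case.} We first show that
\begin{equation}\label{eq:ell}
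\E\,\ell(T_u)^2\le Cq^6 .
\end{equation}
This is trivial if $n\le j_0$. Otherwise fix a unit vector $x_0\in\mathcal H^\perp$. Let the columns of $U$ be orthonormal eigenvectors of $T_{x_0}$ for its $n-j_0$ smallest eigenvalues, so that $\|N_{x_0}U\|\le1/4$. Consider the nonnegative homogeneous polynomial
\[
F(x)=\det\big(|x|^2I-U\T T_xU\big),
\]
of degree at most $2n$. The min--max principle gives $F(u)\le1-\lambda_{j_0+1}(T_u)$. On the cap $|u-x_0|\le1/4$, which has probability at least $9^{-q}$, we have $\|N_uU\|\le1/2$. Thus $\E F(u)\ge9^{-q}(3/4)^n$.

The Carbery--Wright inequality \citep[theorem 8]{carbery} states that, for a standard Gaussian vector $g$ and a nonzero polynomial $F$ of degree at most $b$,
\[
\Prob\big(|F(g)|\le\alpha\,\E|F(g)|\big)\le Cb\,\alpha^{1/b}\qquad(\alpha>0).
\]
Write $g=|g|u$. The factor $|g|^{\deg F}$ is independent of $u$, and it is at most twice its mean with probability at least $1/2$. It follows that $\Prob(F(u)\le\alpha\E F(u))\le Cn\,\alpha^{1/(2n)}$. Integrating this tail gives $\E\ell(T_u)^2\le C(q+n\log2n)^2$, which proves \eqref{eq:ell}.

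Let $\pi_i$ be the probability that $u$ is exceptional with $\lceil\ell(T_u)\rceil=i$. On this event, \eqref{eq:mu} bounds the bracket in \eqref{eq:reduction} by
\[
\Big(\frac4{1-r^2}\Big)^{j_0/2}\exp\big(ni/2+C_1\eps n^2i\big).
\]
For a uniform $u'$ the first factor has mean at most $2\sqrt q\,2^{j_0}$, and conditioning multiplies this by at most $1/\pi_i$. The exceptional case therefore contributes at most $\sum_i\pi_i(Cq^4i-\log\pi_i)$. We have $-\pi_i\log\pi_i\le\pi_i(i+q)+e^{-i-q}$. By Cauchy--Schwarz and \eqref{eq:ell}, $\sum_ii\pi_i\le Cq^3e^{-q/200}$. The contribution is thus at most $Cq^7e^{-q/200}\le C/q^2$.
\end{proof}

\subsection{Entropic Central Limit Theorem}\label{app:clt}
\begin{proof}[Proof of theorem~\ref{thm:clt}]
Let $n\eps^2\le c_0$. Let $X$ be the normalized contraction of the first $d$ cores, arranged with $R=R_d$ columns. Contracting the next core gives $XG/\sqrt R$, where $G\in\R^{R\times b}$ is standard Gaussian.

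For $q\ge R$ let $Z_q=\sqrt{q/R}\,XO_q$, with $O_q\in\R^{R\times q}$ Haar. Each $Z_q$ is an $\eps$-chain, since it adds a single link of rank $R$ to $X$. Convexity gives $\Delta_n(Z_R)\le\Delta_n(X)$. A product of independent Haar matrices is Haar, so $Z_q$ has the law of $\sqrt{q/(q-1)}\,Z_{q-1}O$. As $R\ge1/\eps$, lemma~\ref{lem:step} yields
\[
\Delta_n(Z_q)\le\Delta_n(X)+C(n+\eps n^2)\sum_{l>R}l^{-2}\le\Delta_n(X)+C\,\frac{n+\eps n^2}{R}.
\]
As $q\to\infty$, the first $b$ columns of $\sqrt q\,O_q$ converge in law to $G$. This follows from the polar decomposition in lemma~\ref{lem:moments} and the law of large numbers. By lower semicontinuity, the same bound holds for $\Delta_n(XG/\sqrt R)$. The first core has $\Delta_n=0$, and summing over $d$ gives $\Delta_n(w)\le C\eps(n+\eps n^2)$.
\end{proof}

\subsection{GP Approximation at Square-Root Rank}\label{app:main}
\begin{proof}[Proof of theorem~\ref{thm:main}]
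We only use that $y=\Psi w+\sigma z$ for some matrix $\Psi$ with $\Psi\Psi\T=K$. Let $\xi_j$ be the coordinates of $w$ along the right singular vectors of $\Psi$. Put $\eta_j=\lambda_j/(\lambda_j+\sigma^2)$ and $n_0=\lfloor c_0/\eps^2\rfloor$. After a linear change of variables, and after discarding coordinates that are pure noise, the observations are
\[
\tilde y_j=\sqrt{\eta_j}\,\xi_j+\sqrt{1-\eta_j}\,z_j .
\]
Under the GP they have law $\gamma$.

\emph{Part 1.} Assume $(1+\Neff)\eps^2\le c_0/4$, so that $n_0\ge c_0/(2\eps^2)\ge2\Neff$. For $\sigma=0$ the claim is theorem~\ref{thm:clt}, so let $\sigma>0$. The Gaussian logarithmic Sobolev inequality \citep{gross} implies
\[
\KL(\sqrt\eta\,\xi+\sqrt{1-\eta}\,z\,\|\,\gamma)\le\eta\KL(\xi\|\gamma)
\]
for any real $\xi$ independent of $z\sim\gamma$. Apply this conditionally on a vector $U$ such that $z_j$ is independent of $(U,\xi_j)$. The chain rule gives
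\begin{equation}\label{eq:erasure}
\KL((U,\tilde y_j)\|\gamma)\le(1-\eta_j)\KL(U\|\gamma)+\eta_j\KL((U,\xi_j)\|\gamma).
\end{equation}

Go through $j=1,2,\dots$ in order. Using independent coins, replace $\tilde y_j$ by $\xi_j$ with probability $\eta_j$ and delete it otherwise. Stop early if $n_0$ replacements have been made. By \eqref{eq:erasure}, no step decreases the expected relative entropy to $\gamma$. The final set $J$ of replaced indices satisfies
\[
\E|J|\le\Neff,\qquad\E|J|^2\le\Neff+\Neff^2,\qquad\Prob(|J|=n_0)\le\Neff/n_0 .
\]

After an early stop, the untouched coordinates have $j>n_0$, so $\eta_j\le\Neff/j\le1/2$. Conditioning them on all of $\xi$ shows that they add at most $-\frac12\sum_{j>n_0}\log(1-\eta_j)\le\Neff$ to the relative entropy. Theorem~\ref{thm:clt} applied to $(\xi_j)_{j\in J}$ now gives
\[
\KL(p_\TN\|p_\GP)\le C\,\E\big[|J|\eps+|J|^2\eps^2\big]+\Neff^2/n_0\le C\beta\Neff .
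\]

\emph{Part 2.} Talagrand's inequality \citep{talagrand} states that a real variable $\xi$ can be coupled with $g\sim\gamma$ so that $\E(\xi-g)^2\le2\KL(\xi\|\gamma)$. For $j\le n_0$, apply it successively to the law of $\xi_j$ given $\xi_{<j}$. For $j>n_0$, draw $g_j$ independently. The $g_j$ are then i.i.d.\ standard normal. Put $\delta_j=\E(\xi_j-g_j)^2$. We have $\delta_j=2$ for $j>n_0$, while the chain rule and theorem~\ref{thm:clt} give
\[
\sum_{j\le n}\delta_j\le C\sum_{j\le n}(\eps+j\eps^2)\qquad\text{for all }n\le n_0 .
\]
The $\lambda_j$ decrease, so summation by parts yields $\sum_j\lambda_j\delta_j\le C\sum_j\lambda_j\min\{1,\eps+j\eps^2\}$. The left side is the mean squared distance between the coupled vectors of function values. By joint convexity, both relative entropies are at most this quantity divided by $2\sigma^2$.
\end{proof}

\subsection{Lower Bound for TT}\label{app:lower}
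\begin{proof}[Proof of theorem~\ref{thm:lower}]
Adding noise can only increase $\int\sqrt{dp_\TT\,dp_\GP}$, so we take $\sigma=1$. Let
\[
\bar\eps=\min\{\eps,1/16\},\qquad m=\big\lfloor\min\{\sqrt{N/2},\,1/(8\bar\eps)\}\big\rfloor\ge2 .
\]
We use inputs at which every $\psi^{(d)}$ is a standard basis vector. A \emph{block} is a grid of $2m^2$ inputs. Its first coordinate selects $m$ basis vectors, its last selects $2m$, and the others are fixed. Take $\lfloor N/(2m^2)\rfloor\ge N/(4m^2)$ blocks that use different basis vectors in every coordinate. Give each remaining input new basis vectors. Then $K=I_N$ and the blocks are independent under both models.

On one block, the TT values form the matrix $FG_D$, where $F=G_1\cdots G_{D-1}/\sqrt{R_1\cdots R_{D-1}}$ has $m$ rows and the $G_d$ are independent standard Gaussian matrices. Let $Y$ be the matrix of labels divided by $\sqrt2$. It has the law of $Q^{1/2}G$, where $G\in\R^{m\times2m}$ is standard Gaussian and independent of $Q$. Here $Q=(I+FF\T)/2$ for the TT and $Q=I$ for the GP.

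For the TT, $\det Q=\E_J\det(FF\T)_J$, with $J$ a uniformly random subset of $\{1,\dots,m\}$. If $|J|=j\le\min_dR_d$, this minor is distributed as $\prod_d\prod_{i=0}^{j-1}\chi^2_{R_d-i}/R_d$ with independent factors \citep[chapter 3]{muirhead}. For larger $j$ it vanishes. Let $b=\lceil m/16\rceil$. The arithmetic--geometric mean inequality gives $\|\chi^2_\nu\|_{L^b}\le\nu+b-1$. By Minkowski's inequality,
\[
\|\det Q\|_{L^b}\le\E e^{-\eps h(|J|)},\qquad h(j)=\tbinom j2-j(b-1).
\]
If $\eps>1/16$, then $m=2$, $b=1$ and $h\ge0$. So in all cases we may replace $\eps$ by $\bar\eps$. We have $\E h(|J|)\ge m^2/32$, and adding one element to $J$ changes $h(|J|)$ by at most $m$. The bounded differences inequality and $\bar\eps m\le1/8$ give
\[
\log\|\det Q\|_{L^b}\le-\bar\eps m^2/32+\bar\eps^2m^3/8\le-\delta,\qquad\delta=\bar\eps m^2/64 .
\]

Let $\theta=\delta/8\le\min\{b,m/4\}$ and $W=\det(YY\T)=\det Q\,\det(GG\T)$. The factor $\det(GG\T)$ is a product of independent $\chi^2_\nu$ variables with $m<\nu\le2m$. The gamma function satisfies $(\log\Gamma)''(x)\le1/(x-1/2)$ for $x>1/2$, so
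\[
\E_\TT W^{\theta}\;\E_\GP W^{-\theta}\le e^{-\theta\delta}\prod_{\nu=m+1}^{2m}\frac{\Gamma(\nu/2+\theta)\Gamma(\nu/2-\theta)}{\Gamma(\nu/2)^2}\le e^{-\theta\delta+4\theta^2}=e^{-\delta^2/16}.
\]
By Cauchy--Schwarz, this bounds $(\int\sqrt{dp_\TT\,dp_\GP})^2$ for one block. Multiplying over the blocks proves the first claim, since $\bar\eps^2m^2\ge c\min\{1,N\eps^2\}$. By Jensen's inequality, both relative entropies are at least $-2\log\int\sqrt{dp_\TT\,dp_\GP}$.
\end{proof}

\subsection{Consequences for Prediction}\label{app:cor}
\begin{proof}[Proof of corollary~\ref{cor:mean}]
If $\Neff=0$ or $V=0$, both means vanish. Otherwise let $\Psi_*w$ be the test values. Add fictitious observations $y_*=\Psi_*w+\alpha^{-1/2}z_*$, with $\alpha=\Neff/\tr V$.

Put $B=\Psi\T\Psi/\sigma^2$, so that $V=\Psi_*(I+B)^{-1}\Psi_*\T$. The map $B\mapsto\tr B(I+B)^{-1}$ is concave. Hence, after rescaling to a common noise level, $(y,y_*)$ has effective dimension at most
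\[
\Neff+\alpha\tr\big(\Psi_*(I+B)^{-2}\Psi_*\T\big)\le2\Neff .
\]
By appendix~\ref{app:main} and the chain rule,
\[
\E\KL\big(p_\TN(y_*\mid y)\,\|\,\mathcal N(m_\GP,V+\alpha^{-1}I)\big)\le C\beta\Neff .
\]
A law with mean $m'$ has relative entropy at least $\frac12(m'-m)\T U^{-1}(m'-m)$ with respect to $\mathcal N(m,U)$. Therefore $\E|m_\TN-m_\GP|^2\le C\beta\Neff(\|V\|+1/\alpha)$.
\end{proof}

\begin{proof}[Proof of corollary~\ref{cor:curve}]
A forecaster defines a joint density $\hat p$ and has regret $\E\log(p(y\mid f)/\hat p(y))$. For $\hat p=p_\GP$ this depends only on the covariance of $y$ and equals $\Gamma$. In general it equals
\[
\Gamma-\KL(p_\TN\|p_\GP)+\KL(p_\TN\|\hat p).
\]
Now use \eqref{eq:main} and $\Gamma\ge\Neff/2$, which follows from $\log(1+x)\ge x/(1+x)$.
\end{proof}

\subsection{Examples}\label{app:examples}
\begin{proof}[Proof of proposition~\ref{prop:cpd}]
Let $\psi^{(d)}=e_n$ at the $n$-th input for every $d$, so that the labels are i.i.d.\ under both models. For the CPD, $\E|f(x_n)|\le\sqrt R\,(2/\pi)^{D/2}\le1/10$. Hence $\E\cos y_n\ge0.9e^{-1/2}$, whereas $\E\cos y_n=e^{-1}$ for the GP. The total variation distance between the laws of one label thus exceeds $0.08$. Pinsker's inequality gives the claim.
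\end{proof}

\begin{proof}[Proof of proposition~\ref{prop:product}]
Distribute the normalization so that core $d$ has entries of variance $1/R_d$, and call this prior $\Pi$. For any law $\Pi'$ on the cores, Jensen's inequality bounds the regret by
\[
\KL(\Pi'\|\Pi)+\frac1{2\sigma^2}\sum_n\E_{\Pi'}\big(f(x_n)-f^*(x_n)\big)^2 .
\]
Let $\eta=\sigma^2/(ND)$. Obtain $\Pi'$ by giving each slice $\mathcal W^{(d)}_{1,:,:}$ the mean $v_de_1\T$ and multiplying its variance by $\eta$. Then $\KL(\Pi'\|\Pi)\le\frac12MDR(1-\log\eta)$.

At a fixed input, let $h^{(d)}\in\R^{R_d}$ be the contraction of the first $d$ cores with their basis functions. Its mean is $e_1\prod_{l\le d}\langle\psi^{(l)},v_l\rangle$, which has norm at most one. The trace $s_d$ of its covariance satisfies $s_0=0$ and
\[
s_d\le\Var\big(h^{(d-1)}_1\big)+\sum_{r>1}\E\big(h_r^{(d-1)}\big)^2+\eta\,\E\big(h_1^{(d-1)}\big)^2\le s_{d-1}+\eta(1+s_{d-1}).
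\]
Hence $\E_{\Pi'}(f(x_n)-f^*(x_n))^2=s_D\le(1+\eta)^D-1\le2\sigma^2/N$, and the second term of the regret bound is at most one.
\end{proof}

\end{document}
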